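\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\Ddim}{{\rm Ddim}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\nml}{p_{_{\rm NML}}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\title{A Short Proof That Descriptive Dimensionality\\ Governs MDL-based Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Yamanishi's theorem on the convergence rate of MDL (Minimum Description Length) learning with normalized maximum likelihood (NML) distributions. The theorem consists of a finite-sample bound and a rate in terms of the {\em descriptive dimension} (Ddim). We obtain the bound by summing the Bhattacharyya affinity over a single decision region. We obtain the rate by observing that an accurate estimator confines each Kullback-Leibler ball to a small Euclidean ball. The proof uses neither a Taylor expansion nor an asymptotic formula for the parametric complexity. It gives the finite-sample bound and the parametric rate as originally stated. For general classes the original statement needs two corrections. We prove the corrected statement and show by examples that both are necessary.
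\end{abstract}

\section{Introduction}

\subsection{Motivation}

We study the algorithm that picks, from a finite family $\cF$ of model classes, the class giving the data the shortest NML codelength, and returns the NML distribution $\hat p$ of that class. Suppose that the data come from $p^*\in\cP^*\in\cF$. The main theorem of Yamanishi~\cite[Theorem 3.1]{y} states that the Bhattacharyya distance satisfies
\[
\Prob[d_B^{(n)}(\hat p,p^*)>\epsilon]<|\cF|\sqrt{C_n(\cP^*)}\,e^{-n\epsilon},
\]
where $\log C_n$ is the parametric complexity. It states further that, under either of two regularity conditions, this probability is $O(n^{\Ddim(\cP^*)/4}e^{-n\epsilon})$.

The theorem gives Ddim its meaning in learning theory. Our aim is to prove it directly from the definitions, and so to see which properties of a model class it depends on.

\subsection{Related Work}

The proof in \cite{y} has two parts. The first enlarges the error event to a union of likelihood ratio events and bounds each by a Chernoff-type argument. The second relates $C_n$ to Ddim. It expands the Kullback-Leibler (KL) divergence to second order, replaces KL balls by ellipsoids, inscribes rectangles in these, and computes their volumes. The growth of $C_n$ is taken from Rissanen's asymptotic formula~\cite{r96}. Yamanishi and Hirai~\cite{yh} later presented the theory again, with the same intermediate theorem and the same formula.

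Bounds for MDL estimators by means of square roots of likelihood ratios go back to Barron and Cover~\cite{bc}. Zhang~\cite{z} and Gr\"unwald and Mehta~\cite{gm} developed them through exponential moments. The recent treatment of Nemb\'e~\cite{n} also proceeds by an exponential moment, Markov's inequality and integration of the tail.

Our tools are classical. Bounding the probability of a decision region by an affinity is the Bhattacharyya bound of detection theory~\cite{k}, which also underlies the proofs above. Inequality (\ref{two}) is the two-point argument of Le Cam~\cite{lc}, in the KL form associated with Bretagnolle and Huber~\cite{bh}. Packing a parameter space by means of a $\sqrt n$-consistent estimator is an idea of Rissanen~\cite{r84}. Splitting $C_n$ over a cover appears in \cite{r96,oh}.

\subsection{Significance of This Paper}

\noindent(1) {\em The passage to Ddim needs no local geometry.}
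We never determine the shape of a KL ball. It is enough that two parameters which the estimator tells apart cannot be close in KL divergence. This one inequality, with a count of Euclidean balls, replaces the second part of the original proof and Rissanen's formula. Differentiability is not used. This is the main simplification.

\smallskip
\noindent(2) {\em The finite-sample bound takes one line.}
We apply the Bhattacharyya bound to the most frequently selected bad model only. The underlying inequality is that of \cite{y}, but the auxiliary events disappear. The same line gives a sharper bound in expectation with no integration of the tail.

\smallskip
\noindent(3) {\em The statement for general classes is corrected.}
Under the second regularity condition of \cite{y}, the printed rate is false. It needs a factor $n^{o(1)}$, which is present in the proof in \cite{y} until its last step. The condition must also bound an integral over a KL ball, rather than its approximation by the value at the center.

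\smallskip
Section 2 relates $C_n$ to Ddim, and Section 3 proves the theorem. Section 4 gives the counterexamples, and Section 5 concludes. The Appendix treats a second reading of the parametric condition. The proof in Sections 2 and 3 does not depend on the later material.

\section{Descriptive Dimensionality}

\subsection{NML and Parametric Complexity}

Let $\cP$ be a class of distributions of sequences ${\bm y}\in{\mathcal X}^n$. We write sums over ${\bm y}$; for densities they are integrals. Logarithms are natural, and $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

Fix a measurable maximum likelihood estimator ${\bm y}\mapsto p_{\bm y}\in\cP$, and define a measure on $\cP$ by
\[
\mu_n(B)=\sum_{{\bm y}:\,p_{\bm y}\in B}p_{\bm y}({\bm y}).
\]
In \cite{y} this quantity is written $\int_B g(p,p)\,dp$, where $g(\cdot,p)$ is the density of the estimator under $p$. (For that identity with continuous data, see \cite{sfy}.) Since $p_{\bm y}({\bm y})\ge p({\bm y})$, we have
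\begin{equation}\label{dom}
\mu_n(B)\ge \Prob_{{\bm y}\sim p}[\,p_{\bm y}\in B\,]\qquad\mbox{for every }p\in\cP .
\end{equation}

\begin{definition}{\rm
Put $C_n(\cP)=\mu_n(\cP)=\sum_{\bm y}\max_{p\in\cP}p({\bm y})$, which is assumed finite. The {\em NML distribution}~\cite{s} of $\cP$ is
\[
\nml({\bm y};\cP)=\max_{p\in\cP}p({\bm y})/C_n(\cP).
\]
}\end{definition}

\subsection{Relating Parametric Complexity to Ddim}

Fix $c_n\asymp1$; this is the quantity $\epsilon^2n$ in the definition of Ddim in \cite{y}. The KL ball around $p\in\cP$ is
\[
D_n(p)=\{p'\in\cP:\ \KL(p\|p')\le c_n\},\qquad
\KL(p\|p')=\sum_{\bm y}p({\bm y})\log\frac{p({\bm y})}{p'({\bm y})}.
\]

\begin{definition}{\rm (\cite{y})
Let $m_n(\cP)$ be the least size of a set $\overline\cP\subset\cP$ with
\begin{equation}\label{mn}
C_n(\cP)\le\sum_{p\in\overline\cP}\mu_n(D_n(p)).
\end{equation}
The {\em descriptive dimension} is $\Ddim(\cP)=\lim_{n\to\infty}2\log m_n(\cP)/\log n$. Whenever we write it, we assume that this limit exists and is finite.
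}\end{definition}

We now state the two regularity conditions.

\medskip
\noindent{\bf The parametric condition.}
Let $\cP=\{p_\theta:\theta\in\Theta\}$, where $\Theta\subset{\mathbb R}^k$ has nonempty interior. We identify $p_\theta$ with $\theta$ and write $\hat\theta$ for the estimator. The condition of \cite[Theorem 2.1]{y} is that $p_\theta$ is three times continuously differentiable and that $g(\cdot,\theta)$ is asymptotically the Gaussian density
\begin{equation}\label{clt}
\gamma_\theta(t)=\Bigl(\frac n{2\pi}\Bigr)^{k/2}|I_n(\theta)|^{1/2}
e^{-n(t-\theta)^\top I_n(\theta)(t-\theta)/2},
\end{equation}
where $I_n$ is the Fisher information per observation. In \cite{y} this approximation is applied at all centers at once. We therefore read it as uniform in $\theta$, and as usual we take the eigenvalues of $I_n(\theta)$ to lie between two positive constants. (The Appendix dispenses with the eigenvalue bounds.) We use only that (\ref{clt}) has width $O(n^{-1/2})$ and height $O(n^{k/2})$, in the following weak form.
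\begin{itemize}
\item[(A1)] For every $\delta>0$ there is $R>0$ such that $\Prob_\theta[\,\|\hat\theta-\theta\|>R/\sqrt n\,]\le\delta$ for all large $n$ and all $\theta$.
\item[(A2)] $\mu_n(B)=O(1)$, uniformly over Euclidean balls $B$ of radius $1/\sqrt n$.
\end{itemize}
Here (A2) is the height multiplied by the volume $O(n^{-k/2})$ of $B$. We call the pair {\em condition} (A).

\medskip
\noindent{\bf The general condition.} For an arbitrary class, {\em condition} (B) is
\[
\sup_{p\in\cP}\mu_n(D_n(p))=O(1).
\]
This is the condition of \cite[Theorem 2.3]{y}, with the integral $\mu_n(D_n(p))$ in place of its approximation $g(p,p)|D_n(p)|$. Example \ref{ex2} shows that the change is needed. By (\ref{mn}), condition (B) gives at once
\begin{equation}\label{cm}
C_n(\cP)=O(m_n(\cP)),\qquad\mbox{hence}\qquad C_n(\cP)\le n^{\Ddim(\cP)/2+o(1)}.
\end{equation}

\begin{theorem}\label{par}
Condition {\rm (A)} implies both $C_n(\cP)\asymp n^{k/2}$ and condition {\rm (B)}. Consequently $C_n(\cP)=O(n^{\Ddim(\cP)/2})$.
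\end{theorem}
{\em Proof.}
Let $c=\sup_nc_n$. Fix $\delta>0$ with $2\sqrt\delta<e^{-c/2}$, take $R$ from (A1), and let $n$ be large. Let $B_\theta$ be the closed Euclidean ball of radius $R/\sqrt n$ around $\theta\in\Theta$.

By (\ref{dom}), $\mu_n(B_\theta)\ge1-\delta$. There are $\Omega(n^{k/2})$ disjoint balls $B_\theta$, so $C_n=\Omega(n^{k/2})$. There cannot be infinitely many, because $C_n<\infty$, so $\Theta$ is bounded. Thus $O(n^{k/2})$ balls of radius $1/\sqrt n$ cover $\Theta$, and (A2) gives $C_n=O(n^{k/2})$.

Now let $\|\theta-\theta'\|>2R/\sqrt n$ and $E=\{{\bm y}:\hat\theta({\bm y})\in B_\theta\}$. Then $p_\theta(E^c)\le\delta$ and $p_{\theta'}(E)\le\delta$. Jensen's inequality, followed by Cauchy-Schwarz on $E$ and on $E^c$, gives
\begin{equation}\label{two}
e^{-\KL(p_\theta\|p_{\theta'})/2}\le\sum_{\bm y}\sqrt{p_\theta({\bm y})p_{\theta'}({\bm y})}
\le\sqrt{p_{\theta'}(E)}+\sqrt{p_\theta(E^c)} .
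\end{equation}
The right-hand side is less than $e^{-c/2}$, so $\theta'\notin D_n(\theta)$. Hence $D_n(\theta)$ lies in a Euclidean ball of radius $2R/\sqrt n$. A bounded number of balls of radius $1/\sqrt n$ cover it, so (A2) gives (B).

Finally, (\ref{cm}) and $C_n\asymp n^{k/2}$ force $k\le\Ddim(\cP)$, which is the last claim.
\eop

We shall not need the equality $\Ddim(\cP)=k$ of \cite[Theorem 2.2]{y}. It follows if also $\KL(p_\theta\|p_{\theta'})=O(n\|\theta-\theta'\|^2)$ uniformly, since $O(n^{k/2})$ KL balls then cover $\Theta$.

Unlike (\ref{clt}), condition (A) allows discrete estimators and boundary points.

\begin{example}{\rm
Take i.i.d.\ Bernoulli data with success probability $\sin^2\theta$, $\theta\in[0,\pi/2]$. Then $n(\hat\theta-\theta)^2$ is at most $\pi^2/4$ times Pearson's $\chi^2$ statistic, whose mean is at most $1$. This gives (A1). Every atom of $\mu_n$ has mass at most $1$. By Stirling's formula, the atom for $j$ successes, $0<j<n$, has mass $O(\sqrt{n/(j(n-j))})$, which is $O(\sqrt n)$ times the distance to the next atom. This gives (A2).
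}\end{example}

\section{Rate of Convergence of MDL Learning}

Let $\cF$ be a finite family of classes. Given ${\bm x}\in{\mathcal X}^n$, the MDL learning algorithm selects a class $\hat\cP\in\cF$ maximizing $\nml({\bm x};\cP)$, with ties broken by any fixed rule. It outputs $\hat p=\nml(\cdot\,;\hat\cP)$. The error is measured by the Bhattacharyya distance
\[
d_B^{(n)}(q,p)=-\frac1n\log\sum_{\bm y}\sqrt{q({\bm y})p({\bm y})}.
\]

\begin{theorem}\label{main}
Let ${\bm x}\sim p^*\in\cP^*\in\cF$. For every $n$ and every $\epsilon>0$,
\begin{equation}\label{finite}
\Prob[d_B^{(n)}(\hat p,p^*)>\epsilon]<\exp\Bigl(-n\epsilon+\frac12\log C_n(\cP^*)+\log|\cF|\Bigr).
\end{equation}
Uniformly in $\epsilon$, this probability is
\begin{align}
&O\bigl(n^{\Ddim(\cP^*)/4}e^{-n\epsilon}\bigr)&&\mbox{if $\cP^*$ satisfies {\rm (A)},}\label{rateA}\\
&\mbox{at most }n^{\Ddim(\cP^*)/4+o(1)}e^{-n\epsilon}&&\mbox{if $\cP^*$ satisfies {\rm (B)}.}\label{rateB}
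\end{align}
\end{theorem}
{\em Proof.}
Write $C=C_n(\cP^*)$, and let $\alpha$ be the probability in (\ref{finite}). We may assume $\alpha>0$. There are at most $|\cF|$ possible outputs, so some $q$ with $d_B^{(n)}(q,p^*)>\epsilon$ is the output on a set $S$ of sequences with $p^*(S)\ge\alpha/|\cF|$. On $S$, the selection rule gives $q\ge\nml(\cdot\,;\cP^*)\ge p^*/C$. Therefore
\begin{equation}\label{line}
e^{-n\epsilon}>\sum_{\bm y}\sqrt{q({\bm y})p^*({\bm y})}\ \ge\ \frac{p^*(S)}{\sqrt C}\ \ge\ \frac{\alpha}{|\cF|\sqrt C}.
\end{equation}
This is (\ref{finite}). Bounding $C$ by Theorem \ref{par} gives (\ref{rateA}), and bounding it by (\ref{cm}) gives (\ref{rateB}).
\eop

The same line yields the other learning bounds of \cite{y}, slightly improved.

\begin{corollary}\label{mean}
Let $H(\hat\cP)$ be the Shannon entropy of the selected class. In the setting of Theorem \ref{main},
\[
E\bigl[d_B^{(n)}(\hat p,p^*)\bigr]\le\frac{\frac12\log C_n(\cP^*)+H(\hat\cP)}{n}.
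\]
\end{corollary}
{\em Proof.}
Suppose that a class with NML distribution $q$ is selected with probability $w>0$. The middle inequality of (\ref{line}), for the set where it is selected, reads $n\,d_B^{(n)}(q,p^*)\le\frac12\log C+\log(1/w)$. Multiply by $w$ and sum over the classes.
\eop

The proof of \cite[Corollary 3.1]{y} has $\log|\cF|+1$ in place of $H(\hat\cP)\le\log|\cF|$. Information terms of this kind are familiar from \cite{z}.

\begin{corollary}\label{agn}
Let $p^*$ be arbitrary and ${\bm x}\sim p^*$. For $\tilde p\in\tilde\cP\in\cF$, $\epsilon>0$ and real $a$,
\[
\Prob[d_B^{(n)}(\hat p,p^*)>\epsilon]<|\cF|\sqrt{C_n(\tilde\cP)}\,e^{na/2-n\epsilon}
+\Prob\bigl[p^*({\bm x})>e^{na}\tilde p({\bm x})\bigr].
\]
\end{corollary}
{\em Proof.}
Discard the sequences with $p^*>e^{na}\tilde p$. At each remaining sequence the output $q$ satisfies $q\ge p^*/C$ with $C=e^{na}C_n(\tilde\cP)$. So (\ref{line}) applies to the remaining part of the error event.
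\eop

Taking $a$ to be $\epsilon$ plus the KL divergence rate of $p^*$ from $\tilde p$, and choosing the best $\tilde p$ and $\tilde\cP$, gives the agnostic bound of \cite[Theorem 3.2]{y} without its factor $1/(1-P_{n,\epsilon})$.

\section{Necessity of the Corrections for General Classes}

In \cite{y}, the rate (\ref{rateA}) is also asserted for every class with
\begin{equation}\label{center}
\sup_{p\in\cP}g(p,p)|D_n(p)|=O(1).
\end{equation}
This section shows that (\ref{rateB}) can neither lose its $o(1)$ nor be deduced from (\ref{center}). The observations below are independent, as \cite{y} requires, though not identically distributed. Distributions that agree on the first $n$ observations are identified. Our example classes are then finite for each $n$, so $dp$ is counting measure and $g(p,p)=\mu_n(\{p\})$. We take $c_n=1$.

We first show that (\ref{finite}) can be attained within a factor of $4$ at a fixed $\epsilon$.

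\begin{theorem}\label{sharp}
Let $\cU$ be a class of product distributions of binary sequences that contains the point mass at the zero sequence. There are $p^*\in\cP^*\in\cF$ with $|\cF|=2$ such that $\cP^*$ has the same $\mu_n$ and the same KL balls as $\cU$, and for all $n$,
\[
\Prob[d_B^{(n)}(\hat p,p^*)>1]\ge\tfrac12\sqrt{C_n(\cU)}\,e^{-n}.
\]
\end{theorem}
{\em Proof.}
Write $C_t=C_t(\cU)$, $C_0=1$, and $a_t=e^{-1}\sqrt{C_t/C_{t-1}}$. Since $C_t\le2C_{t-1}$, we have $0<a_t<1$. Let $x_t=(u_t,v_t)$, where the law of ${\bm u}$ ranges over $\cU$, and the $v_t$ are independent of ${\bm u}$ and of each other. Define $\cF=\{\cP',\cP^*\}$ as follows.
\begin{itemize}
\item In $\cP'$, $v_t=0$ with probability $a_t$, and $v_t=2$ otherwise.
\item In $\cP^*$, $v_t=0$ with probability $a_t$ (but $a_1/2$ for $t=1$), and $v_t=1$ otherwise.
\end{itemize}
Within each class the law of ${\bm v}$ is fixed, so $\mu_n$ and the KL balls are those of $\cU$. Let $p^*$ be the member of $\cP^*$ with ${\bm u}={\bm 0}$, and let $q=\nml(\cdot\,;\cP')$. As $a_1\cdots a_n=e^{-n}\sqrt{C_n}$,
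\[
p^*({\bm 0})=\tfrac12e^{-n}\sqrt{C_n},\qquad
q({\bm 0})=e^{-n}/\sqrt{C_n}=2\nml({\bm 0};\cP^*).
\]
Hence the output at ${\bm x}={\bm 0}$ is $q$. The supports of $p^*$ and $q$ meet only at ${\bm 0}$, so $\sum\sqrt{qp^*}=e^{-n}/\sqrt2$ and $d_B^{(n)}(q,p^*)>1$.
\eop

Let $T=\{2^{2^j}:j\ge0\}$ and $M_n=2^{|T\cap[1,n]|}$, so that $M_n\asymp\log n$.

\begin{example}\label{ex1}{\rm
Let $\cU$ consist of the point masses at sequences vanishing outside $T$. Every KL ball is a single point of mass $1$. So (B) and (\ref{center}) both hold, $C_n=m_n=M_n$, and $\Ddim=0$. The probability in Theorem \ref{sharp} is $\Omega(\sqrt{\log n}\,e^{-n})$. Thus the $o(1)$ in (\ref{rateB}) cannot be removed.
}\end{example}

\begin{example}\label{ex2}{\rm
Add to the previous class the law $r_0$, which has fair coins on $T$ and zeros elsewhere. For each positive integer $t\notin T$, add the law $r_t$, which has fair coins on $T\cup\{t\}$ and zeros elsewhere. Let $n$ be so large that $\log M_n>1$, and consider $t\le n$.

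Each point mass has $\mu_n$-mass $1$, each $r_t$ has mass $1/2$, and $r_0$ has mass $0$. Hence $C_n\asymp n$. Every KL ball except $D_n(r_0)$ is a single point, so (\ref{center}) holds. Since $\KL(r_0\|r_t)=\log2<1$, the ball $D_n(r_0)$ contains every $r_t$. Therefore $m_n\le M_n+1$ and $\Ddim=0$. The probability in Theorem \ref{sharp} is $\Omega(\sqrt n\,e^{-n})$, so (\ref{center}) does not imply (\ref{rateB}).
}\end{example}

\section{Conclusion}

This paper has derived the convergence theorem for MDL learning from two estimates of the Bhattacharyya affinity. The lower estimate (\ref{line}), on a decision region of the learning algorithm, gives the finite-sample bound. The upper estimate (\ref{two}), on a decision region of the maximum likelihood estimator, converts it into a rate in terms of Ddim. For general classes the rate holds under condition (B), up to a factor $n^{o(1)}$ that cannot be removed. We have not determined whether that factor is needed for i.i.d.\ classes at a fixed $\epsilon$, and we have not treated the separate results of \cite{y} on change detection.

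\appendix
\section{The Parametric Condition without Eigenvalue Bounds}

One may instead take (\ref{clt}) literally and put no bounds on the eigenvalues of the positive definite matrices $I_n(\theta)$. That is, suppose that $\mu_n(dt)=g(t,t)\,dt$ for Lebesgue measure and that, uniformly in $\theta$,
\[
\|g(\cdot,\theta)-\gamma_\theta\|_1\to0,\qquad g(\theta,\theta)/\gamma_\theta(\theta)\to1 .
\]
Suppose also that $\int_\Theta|I_n(\theta)|^{1/2}d\theta\asymp1$, which corresponds to the finite constant term in the formula for $\log C_n$ used in \cite{y}. We show that the conclusions of Theorem \ref{par}, and hence (\ref{rateA}), still hold.

Integrating $g(t,t)$ gives $C_n\asymp n^{k/2}$. To prove (B), let $\theta'\in D_n(\theta)$, and use affine coordinates in which $\gamma_\theta$ is the standard Gaussian. Let $\sigma$ be the smallest standard deviation of $\gamma_{\theta'}$ in any direction. We claim that $1/\sigma$ and $\|\theta'\|$ are bounded for large $n$, uniformly over such pairs. Otherwise one of the following occurs along a sequence with $n\to\infty$.
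\begin{itemize}
\item $\sigma\to0$. Let $u$ be a unit vector attaining $\sigma$. The event $|u^\top(\hat\theta-\theta')|>\sqrt\sigma$ has probability tending to $1$ under $\theta$ and to $0$ under $\theta'$.
\item $\|\theta'\|\to\infty$. Let $u=\theta'/\|\theta'\|$. The event $|u^\top\hat\theta|\le\|\theta'\|^{1/2}$ has the same two limits, because a univariate normal density is at most $1/d$ at distance $d$ from its mean.
\end{itemize}
Either event, used as $E$ in (\ref{two}), contradicts $\KL(p_\theta\|p_{\theta'})\le c$. So in these coordinates the set $D_n(\theta)$ and the function $\gamma_t(t)$ on it are uniformly bounded. The integral $\int_{D_n(\theta)}\gamma_t(t)\,dt$ does not depend on the affine coordinates, and (B) follows.
\eop

\end{document}
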